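# Approximation thresholds for the upgrading maximal covering location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the upgrading maximal covering location problem, $p$ facilities are placed on a network and a budget is spent on shortening edges, so that as much demand as possible lies within a given radius of a facility. We study how well this problem can be approximated when the radius, the budget and the number of facilities must all be respected exactly.

On networks of bounded treewidth and for every fixed $p$, the best ratio achievable in polynomial time is exactly $p/(p+1)$, unless P = NP. Trees admit a polynomial-time approximation scheme. More generally, if P $\ne$ NP, a minor-closed class of networks admits such a scheme if and only if it excludes some chain of triangles. On general networks we obtain the ratio $\Omega(\log\log n/\log n)$ in quasi-polynomial time. The ratio $1/\log^{1-\varepsilon}n$ cannot be reached in such time, even for one facility, unless NP has quasi-polynomial Las Vegas algorithms.

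## 1 Introduction

The Maximal Covering Location Problem (MCLP) of Church and ReVelle (1974) asks for $p$ sites that serve the largest possible demand within a radius $R$. It is NP-hard on general networks and polynomial on trees (Megiddo et al., 1983). The greedy algorithm always covers a fraction $1-1/e$ of the optimum (Nemhauser et al., 1978).

A planner who opens facilities can often invest in the roads as well. Baldomero-Naranjo et al. (2022) modelled this as the upgrading MCLP (Up-MCLP), in which edges can be shortened at linear cost under a common budget, and gave mixed-integer formulations. Baldomero-Naranjo et al. (2024) then asked how much of the tractability of the MCLP survives upgrading. They solved stars with uniform weights, and paths with one facility, in polynomial time. They also proved NP-hardness for weighted stars and for paths with $p$ facilities, and gave a pseudo-polynomial algorithm for one facility on a tree.

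Exact polynomial algorithms are thus ruled out on very simple networks. The next question is what fraction of the optimal demand can be guaranteed, and how this depends on the network. We know of no published answer, even for trees. We prove the following results, none of which relaxes a constraint.

- On networks of bounded treewidth, the ratio $p/(p+1)$ is achievable in polynomial time for every fixed $p$. Any larger ratio is NP-hard, already on cacti (connected graphs in which each edge lies on at most one cycle).
- On trees there is a polynomial-time approximation scheme (PTAS), with $p$ part of the input. If P $\ne$ NP, the minor-closed classes with a PTAS are exactly those that exclude a chain of triangles.
- On general networks, the best ratio achievable in quasi-polynomial time is $1/\log^{1-o(1)}n$, provided that NP $\not\subseteq$ ZTIME$(n^{\mathrm{polylog}\,n})$. So the constant guarantee of the MCLP is lost.

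Table 1 collects these results. The first two rows cover every minor-closed class of bounded treewidth.

| Networks | Achievable ratio | Limit | Result |
|---|---|---|---|
| Trees, and minor-closed classes excluding a chain of triangles | $1-\varepsilon$, polynomial time | ratio 1 is NP-hard on stars | Theorems 5, 6 |
| Other minor-closed classes of bounded treewidth | $p/(p+1)$, polynomial time for fixed $p$ | any larger ratio is NP-hard | Theorems 3, 4 |
| General | $\Omega(\log\log n/\log n)$, quasi-polynomial time | $1/\log^{1-\varepsilon}n$ is hard, under the assumption above | Theorems 7, 8 |

*Table 1: Approximability of the Up-MCLP.*

The main obstacle is that distances cannot be rounded, since any error may push a customer outside the radius. We handle this with an approximate finite dominating set, in the sense of Hooker et al. (1991), for distances rather than sites. A small extra budget allows every solution to be certified by distance labels from a precomputed set. We then recover the extra budget by giving up some demand, and the unavoidable loss determines the thresholds.

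The closest earlier work concerns cheap trees under length constraints.

- Marathe et al. (1998) state a scaling-based scheme for minimum-cost spanning and Steiner trees of bounded diameter on graphs of bounded treewidth. This is the nearest precedent for our auxiliary Theorem 2. Their terminals are prescribed and there is no location decision, and we do not use their algorithm. We do adapt their PARTITION reduction in Theorem 4.
- Hershkowitz and Huang (2025) treat planar graphs with a relaxed length bound, and relate length-constrained trees to the directed Steiner tree problem.
- Ghuge and Nagarajan (2020) give the orienteering algorithm used in Theorem 7. They also treat length constraints when lengths are polynomially bounded.

Section 2 defines the problem and gives a dynamic program. Section 3 constructs the label set. Sections 4, 5 and 6 treat networks of bounded treewidth, trees and their relatives, and general networks, respectively. Section 7 concludes.

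## 2 Definitions and Problem Description

Let $N=(V,E,\ell)$ be a simple undirected network with $n\ge2$ nodes. Node $v$ has weight $w_v\ge0$. Edge $e$ can be shortened by any real amount $\delta_e\in[0,u_e]$, where $u_e<\ell_e$, at cost $c_e\delta_e$, where $c_e>0$. We are also given a radius $R>0$, a budget $B>0$ and a number $p\ge1$. After scaling, all data are integers written in binary. The encoding length is $|I|$. Throughout, $\varepsilon\in(0,1]$ is a fixed rational.

It is convenient to record the money $x_e\ge0$ spent on $e$. The resulting length is
$$\lambda_e(x_e)=\ell_e-\min\{u_e,\;x_e/c_e\}>0 .$$
We write $x(E')$ for the spending on a set of edges or a subgraph, and $d(a,v,x)$ for the distance under $x$.

A *solution* is a set $X\subseteq V$ of facilities with a spending vector $x$. It *covers* the nodes within distance $R$ of $X$. It is *feasible* if $|X|\le p$ and $x(E)\le B$. The Up-MCLP asks for a feasible solution that covers maximum weight. We denote the optimal value for budget $\beta$ by $\mathrm{OPT}(\beta)$. An *$\alpha$-approximation* returns a feasible solution that covers at least $\alpha\,\mathrm{OPT}(B)$.

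A *forest solution* is a rooted forest $F\subseteq N$ with spending $x$ on its edges, such that the path $P_v$ from the root to each $v\in F$ has length $t(v)\le R$. Facilities at the roots then cover $F$. Conversely, every solution yields a forest solution on its covered nodes, by taking shortest paths. If we delete nodes or edges and root each remaining tree at its top node, we again have a forest solution.

We denote the subtree below $v$ by $F_v$. The *branch* at a non-root node $v$ is $F_v$ together with the edge above $v$. Its *cost* is the spending on its edges.

A *link* $(a,v,\lambda,\gamma)$, with $a\ne v$ and $\lambda>0$, is a spending vector of total at most $\gamma$ under which the distance from $a$ to $v$ is at most $\lambda$. Given a set $\mathcal L$ of links and a set $\Theta\subseteq[0,R]$ of labels, a *plan* consists of:

- a node set $U$ and a set of roots $X\subseteq U$;
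- a label $\tau(v)\in\Theta$ for each $v\in U$;
- for each $v\in U\setminus X$, one link $(a,v,\lambda,\gamma)\in\mathcal L$ with $a\in U$ and $\tau(a)+\lambda\le\tau(v)$.

The plan has weight $w(U)$, and its cost is the sum of the $\gamma$'s. Add up the spending vectors of its links. By induction on the labels, each $v\in U$ is then within distance $\tau(v)$ of $X$. So a plan gives a solution that covers $U$ and spends at most the cost of the plan.

**Lemma 1.** *Suppose we are given a tree decomposition of $N$ with bags of bounded size, such that the two ends of each link share a bag. A maximum-weight plan with at most $p$ roots and cost at most $\beta$ can be found in time polynomial in $J$ and in the encoding lengths of the instance, $\beta$, $\mathcal L$ and $\Theta$, in either of the following cases:*

*(a) all link costs are multiples of a common unit, and $\beta$ is at most $J$ units;*

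*(b) all node weights are multiples of a common unit, and $w(V)$ is at most $J$ units.*

**Proof.** We use dynamic programming on a nice tree decomposition. For each node of the current bag, a state records its label (or that it is outside $U$) and whether it has been *served*, that is, made a root or given a link. The state also records the number of roots so far, and the cost so far in case (a) or the served weight in case (b). We store the largest served weight in case (a) and the least cost in case (b).

An unserved node of $U$ may be made a root, or may receive a link from its bag that satisfies the label inequality. At a join, the labels must agree and no node may be served on both sides. A node of $U$ may be forgotten only after it has been served. These are all the conditions on a plan. $\square$

The next lemma is the usual cost rounding for constrained shortest paths (Hassin, 1992).

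**Lemma 2.** *For $a\ne v$ and rational $\kappa>0$, one can compute in polynomial time a value $D(a,v,\kappa)$ that is at most $d(a,v,x)$ whenever $x(E)\le\kappa$. If the value is finite, one also obtains a link $(a,v,D(a,v,\kappa),2\kappa)$.*

**Proof.** Allow only multiples of the unit $\kappa/n$ to be spent on an edge. Let $D$ be the length of a shortest walk from $a$ to $v$ that uses at most $2n$ units. This is a shortest path problem on the pairs (node, units used). Rounding $x$ up along a simple path adds fewer than $n$ units. $\square$

## 3 A finite set of distance labels

Our aim is to replace the distances of an unknown forest solution by labels from a small set. A subpath of the forest may be longer than the connection given by Lemma 2. If we buy that connection in addition, every node below it gains some slack. The slack lets us describe the other subpaths above such a node approximately, as long as their excess lengths are smaller.

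The following lemma selects the connections to buy. It is a shifting argument in the spirit of Baker (1994).

**Lemma 3.** *Let $\mathcal Q$ be a finite family of downward paths in a rooted forest, each with at least one edge and a non-negative price. Rank its members in any order, and let $M\ge1$ be an integer. There is a subfamily, with at most $1/M$ of the total price, such that for every node $v$ one of the following holds: $P_v$ contains fewer than $M$ members of $\mathcal Q$, or the subfamily includes one of the $M$ highest-ranked members contained in $P_v$.*

**Proof.** Let $\mathcal Q_v$ consist of the $M$ highest-ranked members contained in $P_v$, or of all of them if there are fewer. Working from the roots downwards, we colour members with $1,\dots,M$ so that each $\mathcal Q_v$ has distinct colours.

Let $a$ be the parent of $v$. The members of $\mathcal Q_v$ that do not end at $v$ belong to $\mathcal Q_a$, so they already have distinct colours. Those that end at $v$ are still uncoloured, and we give them distinct colours not yet present in $\mathcal Q_v$. Each member is coloured at most once, at its lower end.

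Every set $\mathcal Q_v$ of size $M$ now contains all colours. We select the cheapest colour class. $\square$

**Theorem 1.** *Given $N$, $R$ and a rational $\beta>0$, one can compute a link set $\mathcal L$ and a label set $\Theta$ with the following property. Every forest solution $(F,x)$ with $x(F)\le\beta$ has a plan with the same nodes and roots, with labels $\tau(v)\le t(v)$, and with cost at most $x(F)+\varepsilon\beta$. In this plan, the link of each non-root node starts at one of its ancestors in $F$. Moreover:*

*(a) If $N$ has treewidth at most a fixed $k$, the computation takes polynomial time. The ends of each link share a bag of a tree decomposition of width at most $3k+2$, which is computed from $N$ alone.*

*(b) For arbitrary $N$, the computation takes $n^{O(\log n)}$ times polynomial time.*

**Proof.** Fix $(F,x)$, with $x=0$ outside $F$.

*Step 1: a hierarchy.* A graph of treewidth $k$ has a binary tree decomposition of width at most $3k+2$ and depth $O(\log n)$, computable in polynomial time for fixed $k$ (Bodlaender and Hagerup, 1998). In case (a) we take such a decomposition of $N$. In case (b) we take one of the forest $(V,E(F))$, with $k=1$, and use it only in the analysis. Put $b=3k+3$.

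We call the vertices of the decomposition tree *cells*, and write $V_s$ for the bag of cell $s$. By adding copies of bags, we may assume two things. First, the tree is a perfect binary tree whose height $h=O(\log n)$ depends only on $n$ and $k$. Second, each edge of the decomposed graph is assigned to a leaf of its own, whose bag contains both its ends.

Let $E_s$ be the set of edges assigned to the subtree of $s$. Recall that a node lying in bags both inside and outside this subtree belongs to $V_s$.

*Step 2: allowances and links.* Give the root cell the allowance $\kappa=\beta$. For a cell $s$ with parent $s^+$, set
$$\kappa_s=\begin{cases}\kappa_{s^+}/4,&\text{if }x(E_s)\le\kappa_{s^+}/4,\\ \kappa_{s^+},&\text{otherwise.}\end{cases}$$
Then $x(E_s)\le\kappa_s$ and $\kappa_s\le\kappa_{s^+}/4+3x(E_s)$.

Let $K_i$ be the total allowance of the cells $i$ levels below a given cell $s$. We have $K_0=\kappa_s$ and $K_i\le K_{i-1}/2+3\kappa_s$. Hence
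$$K_i\le6\kappa_s\quad\text{for all }i.\tag{1}$$

Put $g=\lceil12/\varepsilon\rceil$. Round each $x_e$ up to a multiple of $\kappa/g$, where $\kappa$ is the allowance of the leaf of $e$, and call the result $x'$. By (1),
$$x'(F)\le x(F)+\varepsilon\beta/2,\qquad x'(E_s)\le2\kappa_s\ \text{ for every cell }s.$$
Let $t'(v)\le t(v)$ be the length of $P_v$ under $x'$.

For every $\kappa\in\{\beta4^{-i}:0\le i\le h\}$, the set $\mathcal L$ contains:

- the *edge links* $(a,v,\lambda_e(j\kappa/g),j\kappa/g)$, for both orientations $(a,v)$ of each $e\in E$ and for $0\le j\le g$;
- the finite *bypass links* $(a,v,D(a,v,2\kappa),4\kappa)$, for all pairs sharing a bag in case (a) and for all pairs in case (b).

This set has polynomial size and does not depend on $F$.

*Step 3: slack.* An *$s$-segment* is a downward path of $F$ with at least one edge, all edges in $E_s$, both ends in $V_s$, and no inner node in $V_s$. It is determined by $s$ and its lower end, so each cell has at most $b$ segments. Segments of different cells count as different objects.

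For an $s$-segment $Q$ from $a$ to $v$, put $D(Q)=D(a,v,2\kappa_s)$. Its *regret* is its length under $x'$ minus $D(Q)$. This is non-negative because $x'(E_s)\le2\kappa_s$.

The *priority* of $Q$ is the largest regret of a segment that is contained in $Q$ and belongs to $s$ or to a cell below $s$. Fix such a segment and call it the *witness* of $Q$. Give $Q$ the price $4\kappa_s$. Allowances do not increase downwards, so this price pays for the bypass link of the witness.

By (1), the total price is at most $24b(h+1)\beta$. Rank the segments by decreasing priority and apply Lemma 3 with $M=4gb(h+1)$. The witnesses of the selected segments, which we also call *selected*, have bypass links of total cost at most $6\beta/g\le\varepsilon\beta/2$.

Let $\sigma(v)$ be the largest regret of a selected witness contained in $P_v$, or $0$ if there is none. By Lemma 3,
$$\text{fewer than $M$ segments contained in $P_v$ have priority above $\sigma(v)$.}\tag{2}$$

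*Step 4: a short description of $t'(v)$.* Fix a node $v$ of $F$. For each end of $P_v$, choose a cell whose bag contains it. Let $S_0$ consist of these cells and their ancestors.

If $s\notin S_0$, the edges of $P_v$ in $E_s$ are partitioned into $s$-segments. To see this, consider an end of a maximal subpath of $P_v$ within $E_s$. It is either an end of $P_v$ or incident to an edge outside $E_s$. In both cases it lies in a bag outside the subtree of $s$, and hence in $V_s$.

Let $S$ consist of $S_0$ and all cells $s$ for which some $s$-segment in $P_v$ has priority above $\sigma(v)$. By (2),
$$|S|\le\mu:=2(h+1)+M=O(\log n).$$

The set $S$ is closed under taking parents. Indeed, let $s\in S\setminus S_0$ owe its membership to the segment $Q$, and suppose $s^+\notin S_0$. The inner nodes of $Q$ are not in $V_s$, so they are not in $V_{s^+}$. Thus $Q$ lies within a single $s^+$-segment of $P_v$, whose priority is at least that of $Q$.

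Call the at most $2\mu$ cells outside $S$ with parent in $S$ the *frontier*. Each edge of $P_v$ is either assigned to a leaf in $S$, or lies in exactly one segment of $P_v$ belonging to a frontier cell. Let $y(v)$ be the sum of $\lambda_e(x'_e)$ over the edges of the first kind, plus the sum of $D(Q)$ over these frontier segments. There are fewer than $n$ such segments, and each has regret at most $\sigma(v)$. Therefore
$$0\le t'(v)-y(v)\le n\,\sigma(v).\tag{3}$$

We can list a set $Y\ni0$ that contains every possible value $y(v)$. In case (a), $y(v)$ is determined by:

- the rooted subtree $S$, with $2^{O(\mu)}$ choices;
- one bit for each cell of $S$ and of the frontier, which fixes the allowances;
- the ends of the segments used at each frontier cell, with at most $(b+1)^b$ choices per cell;
- for each leaf in $S$, whether its edge is used and with which $j$, with at most $g+2$ choices.

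This gives $2^{O(\mu)}=n^{O(1)}$ descriptions. In case (b), $y(v)$ is a sum of $O(\log n)$ link lengths, which gives $n^{O(\log n)}$ values.

*Step 5: the plan.* Let $\Delta$ be a common denominator of the link lengths, of polynomial encoding length. Every positive regret lies in $[1/\Delta,R]$. Let $\Gamma$ consist of $0$ and the powers of two in $[1/(2\Delta),R]$, so that $\Gamma$ has polynomial size. Define
$$\Theta=\{y+j\gamma/n:\ y\in Y,\ \gamma\in\Gamma,\ j\in\mathbb Z,\ -n\le j\le2n^2\}\cap[0,R].$$

Let $\hat\sigma(v)$ be the largest element of $\Gamma$ not exceeding $\sigma(v)$. Then $\hat\sigma(v)\le\sigma(v)\le2\hat\sigma(v)$. Let $i(v)<n$ be the number of edges of $P_v$. Choose $\tau(v)=y(v)+j\hat\sigma(v)/n$ so that
$$t'(v)-\hat\sigma(v)\Big(1-\frac{i(v)}n\Big)\ \le\ \tau(v)\ \le\ t'(v)-\hat\sigma(v)\Big(1-\frac{i(v)+1}n\Big).\tag{4}$$
The interval has width $\hat\sigma(v)/n$, and by (3) an integer $j\in[-n,2n^2]$ will do. In particular $\tau(v)\le t'(v)$, and the roots have label $0$.

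Now let $v$ have parent $a$ and parent edge $e$. There are two cases.

- If $\hat\sigma(v)=\hat\sigma(a)$, give $v$ the edge link of $e$ with spending $x'_e$. The upper bound in (4) for $a$, plus $\lambda_e(x'_e)$, equals the lower bound in (4) for $v$. So the label inequality holds.
- Otherwise $\sigma(v)>\sigma(a)$, so some selected witness $Q$ of regret $\sigma(v)$ ends at $v$. Let $a'$ be its upper end, and give $v$ the bypass link of $Q$. Then
$$\tau(a')+D(Q)\le t'(a')+D(Q)=t'(v)-\sigma(v)\le\tau(v).$$

These inequalities also show that all labels are non-negative, so they lie in $\Theta$. Each edge and each witness is used at most once. The cost is therefore at most $x'(F)+\varepsilon\beta/2\le x(F)+\varepsilon\beta$. $\square$

## 4 Networks of bounded treewidth

We first show that a slightly larger budget suffices to match the optimum.

**Theorem 2.** *Fix $k$ and $\varepsilon$. On networks of treewidth at most $k$, and for rational $\beta>0$, one can find in polynomial time a solution with at most $p$ facilities that spends at most $(1+\varepsilon)\beta$ and covers at least $\mathrm{OPT}(\beta)$.*

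**Proof.** Apply Theorem 1(a) with accuracy $\varepsilon/2$, and round all link costs up to multiples of $\varepsilon\beta/(2n)$. A plan has fewer than $n$ links. So an optimal forest solution has a plan of rounded cost at most $(1+\varepsilon)\beta$. Lemma 1(a) finds a plan of at least the same weight within this cost. $\square$

The next lemma bounds the demand lost when the budget is reduced. It holds on every network.

**Lemma 4.** *Let $1\le q\le p$ be an integer and $\eta=1/(2(q+1)^2+1)$. Then*
$$\mathrm{OPT}((1-\eta)B)\ge\frac q{q+1}\,\mathrm{OPT}(B).$$

**Proof.** Let $(F,x)$ be an optimal forest solution, of weight $W$. We regard it as having exactly $p$ trees, some possibly empty. Put $\theta=\eta B$. We may assume $x(F)>(1-\eta)B=2(q+1)^2\theta$, and it suffices to save $\theta$.

If some edge has $x_e\ge\theta$, delete it and discard the lightest of the $p+1$ resulting trees. This loses at most $W/(p+1)$. So assume that $x_e<\theta$ for all $e$.

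We construct $q+1$ disjoint node sets such that deleting any one of them saves at least $\theta$ and leaves at most $p$ trees. The lightest set then has weight at most $W/(q+1)$. Call a non-root node, and its branch, *expensive* if the branch costs at least $\theta$, and *cheap* otherwise.

*Case 1: the maximal cheap branches cost at least $2(q+1)\theta$ in total.* Greedily collect them into $q+1$ groups, each of cost in $[\theta,2\theta)$. The groups are the required sets.

*Case 2: at least $q+1$ expensive nodes have no expensive child.* Their branches are disjoint and are the required sets.

*Case 3: neither case applies.* The edges above the expensive nodes then cost more than $2q(q+1)\theta$, and they are covered by at most $q$ root paths. One such path, in a tree $T$, costs more than $2(q+1)\theta$. It therefore begins with $q+1$ consecutive subpaths, each of cost in $[\theta,2\theta)$. Let $a_0,\dots,a_{q+1}$ be their ends, where $a_0$ is the root. Partition the nodes of $T$ into
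$$A_i=F_{a_{i-1}}\setminus F_{a_i}\quad(1\le i\le q),\qquad A_{q+1}=F_{a_q}.$$

Deleting $A_i$ removes all edges of the $i$-th subpath. It leaves one piece of $T$ if $i\in\{1,q+1\}$, and two pieces otherwise. To each of $A_2,\dots,A_q$ we add a different one of the other $p-1\ge q-1$ trees. This gives the required sets. $\square$

**Theorem 3.** *For fixed $k$ and $p$, the Up-MCLP has a polynomial-time $p/(p+1)$-approximation on networks of treewidth at most $k$. If $p$ is part of the input, the ratio $\min\{p/(p+1),\,1-\varepsilon\}$ is achievable in polynomial time for fixed $k$ and $\varepsilon$.*

**Proof.** Take $q=p$ for the first claim and $q=\min\{p,\lceil1/\varepsilon\rceil\}$ for the second. Let $\eta$ be as in Lemma 4. Run the algorithm of Theorem 2 with $\beta=(1-\eta)B$ and accuracy $\eta$. It spends at most $(1-\eta^2)B$, and by Lemma 4 it covers at least $\frac q{q+1}\mathrm{OPT}(B)$. $\square$

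This ratio cannot be improved. The *chain of triangles* $\mathrm{CT}_r$ has nodes $v_0,\dots,v_r,y_1,\dots,y_r$ and consists of the triangles $v_{i-1}y_iv_i$, $1\le i\le r$.

**Theorem 4.** *For every fixed $p$, it is NP-hard to achieve a ratio larger than $p/(p+1)$, even on subgraphs of chains of triangles with $c_e=1$ and weights in $\{0,1\}$. With uniform weights and uniform costs, the ratio $p/(p+1)+\varepsilon$ is NP-hard on cacti.*

**Proof.** We reduce from SUBSET SUM, with positive integers $a_1,\dots,a_r$ and a positive target $A\le\sum_i a_i$. On $\mathrm{CT}_r$, choose the pairs $(\ell_e,u_e)$ as follows:
$$(v_{i-1},v_i):\ (a_i+2,\,0),\qquad (v_{i-1},y_i):\ (1,\,0),\qquad (y_i,v_i):\ (2a_i+1,\,2a_i).$$
Set $R=\sum_i(a_i+2)-A$ and $B=2A$. Attach a path $v_0z_1\cdots z_p$ that cannot be upgraded. Its first edge has length $R$ and its other edges have length $R+1$. The resulting graph is a subgraph of $\mathrm{CT}_{r+p}$. The $p+1$ *marked* nodes $z_1,\dots,z_p,v_r$ have weight $1$, and all other nodes have weight $0$.

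A facility covers two marked nodes only if it stands at $v_0$ and $v_r$ is within distance $R$ of it. Thus the optimum is $p+1$ if the budget suffices to bring $v_r$ within distance $R$ of $v_0$, and it is $p$ otherwise.

Shortening $(y_i,v_i)$ by $\delta_i$ reduces the distance from $v_0$ to $v_r$ by
$$\max\{0,\delta_i-a_i\}\le\delta_i/2,$$
with equality only for $\delta_i\in\{0,2a_i\}$. We need a total reduction of $A$ with $\sum_i\delta_i\le2A$. This is possible exactly when some subset of the $a_i$ sums to $A$, which proves the first claim.

For the second claim, let $n_0$ be the number of nodes above. Attach $K=\lceil n_0/\varepsilon\rceil$ leaves to each marked node, by edges of length $1$ that cannot be upgraded. Give every node weight $1$, and raise the radius to $R+1$. A new leaf is covered only if some facility is within distance $R$ of its marked node. The optimum is therefore at least $(p+1)K$ for yes-instances and at most $pK+n_0$ for no-instances. The quotient is less than $p/(p+1)+\varepsilon$. $\square$

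## 5 Trees and networks with few paths

The reduction in Theorem 4 relies on a choice among exponentially many routes. We now show that, for bounded treewidth, this is the only obstacle to a PTAS. The idea is to apply Theorem 1 only to the light branches of a solution, where the extra spending can be recovered cheaply. The rest of the solution is optimised exactly.

**Theorem 5.** *Fix $k$ and $\varepsilon$. On networks of treewidth at most $k$, the Up-MCLP has a $(1-\varepsilon)$-approximation that runs in time polynomial in $|I|$ and in the number $\Pi$ of simple paths of $N$. In particular, it has a PTAS on trees, with $p$ part of the input.*

**Proof.** We obtain the ratio $1-3\varepsilon$, which suffices. All simple paths can be listed by depth-first search in time polynomial in $n$ and $\Pi$.

Let $(F,x)$ be an optimal forest solution, of weight $W>0$. We may assume that $x$ is integral. Indeed, for fixed $F$ the constraints $t(v)\le R$ have a network matrix in the variables $\delta_e$, so there is a cheapest upgrade that is integral (compare Theorem 7 of Baldomero-Naranjo et al., 2024).

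*Step 1: the light branches.* Let the *skeleton* $K$ be the subforest formed by the roots and the nodes $v$ with $w(F_v)>\varepsilon W$. Its non-root leaves have disjoint subtrees, so there are fewer than $1/\varepsilon$ of them. Hence fewer than $1/\varepsilon$ nodes have two or more children in $K$. Each maximal branch outside $K$ has weight at most $\varepsilon W$.

Put $\beta_0=x(F)-x(K)$. If $\beta_0>0$, sort these branches, omitting those of cost zero, by non-decreasing ratio of weight to cost. Delete the shortest initial sequence of cost at least $\varepsilon\beta_0$. Without its last branch this sequence has weight at most $\varepsilon W$, so we lose at most $2\varepsilon W$.

Let $F^\circ$ be what remains of $F$ after also removing the edges of $K$. It is a forest solution whose roots are the nodes of $K$. Write $\rho(v)$ for the root of $v$ in $F^\circ$. We claim that $F^\circ$ has a plan of cost at most $\beta_0$, with labels $\tau^\circ(v)\le t(v)-t(\rho(v))$, over sets that we can list.

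- If $\beta_0>0$, take a power of two $\beta\in[\beta_0,2\beta_0)$ and apply Theorem 1(a) with accuracy $\varepsilon/2$. The plan costs at most $(1-\varepsilon)\beta_0+\varepsilon\beta/2\le\beta_0$.
- If $\beta_0=0$, use the edges without upgrade as links of cost zero. The labels are then original lengths of simple paths.

Let $\mathcal L_0$ and $\Theta_0\ni0$ collect the links and labels of the second case, and those of the first case for all $\beta=1,2,4,\dots$ below $2B$. For $a\in K$, put
$$H(a)=\max\{\tau^\circ(v):\rho(v)=a\}\in\Theta_0 .$$
Then $t(a)+H(a)\le R$.

*Step 2: the skeleton.* Let $t_\delta(a)$ be the length of $P_a$ under reductions $\delta$ on the edges of $K$. Consider the linear program
$$\min\Big\{\sum_{e\in E(K)}c_e\delta_e\ :\ t_\delta(a)\le R-H(a)\ \text{ for }a\in K,\quad 0\le\delta_e\le u_e\Big\}.$$
Its value is at most $x(K)$. Fix an order of $E$ by non-decreasing $c_e$. Let $\delta$ be the lexicographically largest optimal solution in this order. It is a vertex of the feasible polytope.

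Call $a\in K$ *pinned* if it is a root or its constraint is tight. In that case $t_\delta(a)\in\{0\}\cup(R-\Theta_0)$. Call an edge *fractional* if $0<\delta_e<u_e$. A *run* is a downward path of $K$ whose inner nodes are not pinned and have exactly one child in $K$.

Suppose that $e$ and $f$ lie on one run, that $e$ precedes $f$ in the order, and that $\delta_f>0$. Then $\delta_e=u_e$. Otherwise we could move a small amount of reduction from $f$ to $e$. This changes $t_\delta$ only at inner nodes of the run, does not increase the cost, and increases $\delta$ lexicographically.

Consequently, a run without fractional edges has its length in the set
$$Z=\Big\{\sum_{e\in P}\ell_e-\sum_{e\in P\cap E^j}u_e\ :\ P\text{ a simple path},\ 0\le j\le|E|\Big\}\cup\{0\},$$
where $E^j$ consists of the first $j$ edges in the order.

Now remove the fractional edges from $K$. Every component contains a pinned node. If one did not, we could raise or lower $t_\delta$ slightly on that component by changing only its incident fractional edges, and $\delta$ would not be a vertex.

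Take the path from $a\in K$ to a nearest pinned node of its component, and cut it at the nodes with two or more children in $K$. This gives at most $r=\lceil1/\varepsilon\rceil$ runs without fractional edges. Therefore $t_\delta(a)$ belongs to
$$\Theta_1=\{\theta\pm z_1\pm\dots\pm z_r:\ \theta\in\{0\}\cup(R-\Theta_0),\ z_i\in Z\}.$$
This set has size polynomial in $|I|$ and $\Pi$.

*Step 3: the algorithm.* Let $\Theta=(\Theta_1+\Theta_0)\cap[0,R]$. Form $\mathcal L$ by adding to $\mathcal L_0$ the links $(a,v,\lambda,c_e(\ell_e-\lambda))$, for both orientations $(a,v)$ of each edge $e$ and all $\lambda\in(\Theta_1-\Theta_1)\cap[\ell_e-u_e,\ell_e]$.

Combine the edges of $K$, upgraded by $\delta$, with the plan for $F^\circ$, using the labels
$$\tau(v)=t_\delta(\rho(v))+\tau^\circ(v)\le R.$$
Each link of the plan for $F^\circ$ joins two nodes with the same $\rho$, so all label inequalities hold. We obtain a plan over $\mathcal L$ and $\Theta$ with at most $p$ roots, cost at most $x(K)+\beta_0\le B$, and weight at least $(1-2\varepsilon)W$.

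The algorithm builds $\mathcal L$ and $\Theta$, rounds the weights down to multiples of $\varepsilon w_{\max}/n$, and applies Lemma 1(b). Since $w_{\max}\le W$, the rounding loses at most $\varepsilon W$. Finally, a tree has at most $n^2$ simple paths. $\square$

Together with a theorem of Ding, this gives the exact boundary for approximation schemes.

**Theorem 6.** *Let $\mathcal G$ be a minor-closed class of simple graphs, and consider the Up-MCLP on networks whose graph is in $\mathcal G$.*

*(a) If some $\mathrm{CT}_r$ is not in $\mathcal G$, there is a PTAS, with $p$ part of the input.*

*(b) Otherwise, for every fixed $p$, each ratio larger than $p/(p+1)$ is NP-hard. If $\mathcal G$ also has bounded treewidth, the ratio $p/(p+1)$ is achievable in polynomial time for every fixed $p$.*

**Proof.** Part (b) follows from Theorems 3 and 4.

For part (a), we use two known results. Graphs that exclude a fixed planar minor, such as $\mathrm{CT}_r$, have bounded treewidth (Robertson and Seymour, 1986). Next, let $\mathrm{DP}_j$ be the multigraph obtained by doubling every edge of a path with $j$ edges. For fixed $j$, graphs without a $\mathrm{DP}_j$ minor have polynomially many paths (Ding, 1996). By Theorem 5, it remains to show that a simple graph with a $\mathrm{DP}_{3r}$ minor has a $\mathrm{CT}_r$ minor.

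Let $X_0,\dots,X_{3r}$ be the branch sets of the $\mathrm{DP}_{3r}$ minor, and let $1\le i\le r$. Since the graph is simple, the two edges between $X_{3i-2}$ and $X_{3i-1}$ have different ends in one of these two sets. Split that set into two connected parts that separate those ends. We now have three connected, pairwise adjacent sets.

One of them lies in $X_{3i-2}$ and is adjacent to $X_{3i-3}$, and we merge it into $X_{3i-3}$. Another lies in $X_{3i-1}$ and is adjacent to $X_{3i}$, and we merge it into $X_{3i}$. The third represents $y_i$. The enlarged sets $X_0,X_3,\dots,X_{3r}$ represent $v_0,\dots,v_r$. $\square$

## 6 General networks

We use Theorem 1.1 of Ghuge and Nagarajan (2020). Its input is a directed metric on $N'$ nodes with integer costs, a root, a budget $B'$, and a polynomially bounded monotone submodular reward on node sets. It finds an arborescence of cost at most $B'$ whose reward is $\Omega(\log\log k/\log k)$ times the optimum, where $k$ bounds the number of nodes of an optimal arborescence. The running time is $(N'\log B')^{O(\log^{1+\varepsilon}k)}$.

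**Theorem 7.** *On general networks, with $p$ part of the input, the Up-MCLP has an $\Omega(\log\log n/\log n)$-approximation that runs in quasi-polynomial time.*

**Proof.** Round the weights down to multiples of $w_{\max}/(2n)$, which loses at most half of the optimum. Apply Theorem 1(b) with $\beta=B$ and $\varepsilon=1$.

Form a digraph on a root $o$ and the pairs $(v,\theta)\in V\times\Theta$, with the following arcs:

- an arc of cost $B/p$ from $o$ to each $(v,0)$;
- an arc of cost $\gamma$ from $(a,\theta)$ to $(v,\theta')$ for each link $(a,v,\lambda,\gamma)$ with $\theta+\lambda\le\theta'$.

The reward of a set of pairs is the total weight of their distinct first coordinates, which is monotone and submodular. The plan of an optimal forest solution is an arborescence of cost at most $3B$.

Pass to the metric closure and scale the costs to integers. An optimal arborescence needs only one rewarded pair for each $v\in V$, together with branching nodes, so it has at most $2n+1$ nodes. Run the algorithm above with budget $3B$. In quasi-polynomial time it gives a forest solution with at most $3p$ trees, spending at most $3B$, and weight $\Omega(\log\log n/\log n)\cdot\mathrm{OPT}(B)$.

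It remains to restore feasibility. Traverse the trees one after another in depth-first order, using each edge twice. Tag each visit to a node with $(\lfloor s/B\rfloor,\lfloor(j-1)/p\rfloor)$, where $s\le6B$ is the spending traversed so far and $j\le3p$ is the number of the current tree. Both entries are non-decreasing, so at most nine tags occur.

The visits with a given tag are consecutive. They trace at most $p$ subtrees, with total spending below $B$, and so form a feasible forest solution. The heaviest of these solutions retains at least one ninth of the weight. $\square$

In the directed Steiner tree problem (DST), a root must be connected to a set of terminals by arcs of minimum total cost. Halperin and Krauthgamer (2003) showed that DST on $\nu$ nodes cannot be approximated within a factor $\log^{2-\varepsilon}\nu$ unless NP $\subseteq$ ZTIME$(n^{\mathrm{polylog}\,n})$. Their reduction takes quasi-polynomial time, so it also excludes quasi-polynomial algorithms.

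**Theorem 8.** *Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, the Up-MCLP has no quasi-polynomial $(1/\log^{1-\varepsilon}n)$-approximation for any fixed $\varepsilon\in(0,1)$. This holds even with $p=1$, $c_e=1$ and weights in $\{0,1\}$.*

**Proof.** Suppose that such an algorithm exists. Take a DST instance with $\nu$ nodes, where $\nu$ is large, with root $o$, non-negative integer arc costs, and optimum $C^*>0$. By trying all powers of two, we may assume that we know $C\in[C^*,2C^*)$.

Build a layered network on $(o,0)$ and the pairs $(v,i)$, $1\le i\le\nu$. For an arc $(a,v)$ of cost $\gamma$, join $(a,i-1)$ to $(v,i)$ by an edge with $\ell_e=1+\gamma$ and $u_e=\gamma$, whenever both nodes exist. Join $(v,i-1)$ to $(v,i)$ in the same way, with $\gamma=0$.

Take $\nu+1$ copies of this network that share the node $(o,0)$. Then $n\le\nu^4$. Set $R=\nu$ and $B=(\nu+1)C$. Suppose that $k\ge1$ terminals $z$ remain to be connected, and give weight $1$ to the copies of their nodes $(z,\nu)$. All other nodes have weight $0$.

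Every edge has length at least $1$ after upgrading. So $(z,\nu)$ is always at distance at least $\nu$ from $(o,0)$. Equality holds exactly when they are joined by a path of $\nu$ fully upgraded edges, and such a path projects to a directed walk from $o$ to $z$.

An optimal Steiner arborescence lifts to each copy at cost at most $C^*$. Hence a facility at $(o,0)$ can cover weight $(\nu+1)k$. A facility anywhere else covers weighted nodes only in its own copy, and so covers at most $k$.

Put $\alpha=\log^{1-\varepsilon}(\nu^4)\le\nu$. The algorithm covers at least $(\nu+1)k/\alpha>k$, so it places the facility at $(o,0)$. By averaging, some copy covers $j\ge1$ terminals and spends at most $j\alpha C/k$. Buy the arcs that correspond to its fully upgraded edges, and repeat with the remaining terminals.

As in the greedy algorithm for set cover, the total cost is at most
$$\alpha C(1+\ln\nu)=O(\log^{2-\varepsilon}\nu)\,C^*.$$
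This contradicts the theorem of Halperin and Krauthgamer, applied with $\varepsilon/2$. $\square$

## 7 Concluding remarks

Assuming P $\ne$ NP, we have determined the approximation threshold of the Up-MCLP on every minor-closed class of bounded treewidth. There is a PTAS if the class excludes a chain of triangles. Otherwise the best ratio for fixed $p$ is exactly $p/(p+1)$. Thus the problem becomes easier to approximate on these networks as more facilities are opened. On general networks, under the assumption of Theorem 8, a single facility already forces a nearly logarithmic loss.

The exponents in our running times depend on the treewidth and on the accuracy (or on $p$), and we have not tried to optimise them. We also do not determine the threshold for proper minor-closed classes of unbounded treewidth, such as planar networks. Theorem 4 and Lemma 4 both apply there. An analogue of Theorem 2 for such a class would therefore show that its threshold is again $p/(p+1)$.
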